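# Low-Noise Pre-logs of the Dual-Polarization Perturbative WDM Channel: The Nonlinear Shannon Limit and the Tetrahedral Angle

Claude

*Autonomous unpublished manuscript*

**Abstract**—A wavelength division multiplexing (WDM) user that holds its amplitude constant creates no unpredictable cross-phase modulation. The known capacity region bounds for the single-polarization perturbative WDM channel rest on this fact. We ask which signals play that role when there are two polarizations. We study the first-order two-pulse collision model with finite memory, peak power constraints and arbitrary nonnegative coefficients that couple every pair of users. The powers are fixed and the noise vanishes. Pre-logs count real dimensions, so an undisturbed user has pre-log 4.

If the launch polarization frames are independent, uniformly random and known only to the receivers, the $K$-user pre-log region is given by $d_k\le4$ and $5d_k+4d_w\le24$ for $k\ne w$. Treating interference as noise at optimized power is then optimal in sum pre-log, with $8/3$ per user. If the transmitters share a polarization frame, two users can do better. Their sum pre-log is exactly $11/2$, and we find their sum capacity to within a constant number of bits. The optimal scheme keeps the two Stokes vectors at the tetrahedral angle $\arccos(-1/3)$. Every two-user scheme with sum pre-log above $16/3$ must approach this angle on a positive fraction of its symbols. All results concern the perturbative model, which does not preserve energy.

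## I. Introduction

The Kerr effect couples the users of a WDM system. Each user can undo its own nonlinear distortion, but it does not know the signals at the other wavelengths. In a scalar field those signals shift its phase through cross-phase modulation (XPM). In a dual-polarization field they also rotate its polarization [1], [2]. If this distortion is treated as noise (TIN), the rate peaks at a finite launch power. The peak is known as the nonlinear Shannon limit [3], [4]. It is a lower bound on capacity, and what a single user can achieve depends on how its neighbors behave [5], [6].

Several works study the rates that all users can achieve together. Taghavi, Papen and Siegel [7] modeled WDM as a multiple access channel. Ghozlan and Kramer [8] introduced interference focusing, which makes XPM a multiple of $2\pi$ at high power. Our starting point is the work of Ramachandran, Liga, Barreiro and Alvarado [9] on a first-order perturbative interference channel with memory. They derived a cuboid outer bound, and an inner bound that time-shares between strategies in which all users but one have constant amplitude. At equal launch powers, this inner bound improved on TIN. Ramachandran [10] recently considered the same model under average power constraints, again with a cuboid outer bound and time-sharing.

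The works [7]–[10] assume one polarization. For several polarizations or modes, there are lower bounds based on perturbation models [11]. There are also modulation formats that reduce interference through constant modulus or polarization balance [12], [13]. To our knowledge, no outer bound for these models captures a trade-off between non-cooperating users.

The scheme of [9] exploits the one direction, phase, in which a scalar signal can move without being noticed by its neighbors. A dual-polarization signal has four real dimensions, and the phase is still only one of them. We ask whether there is a second such direction, and what it is worth. There is one, at a single relative polarization, and it is worth exactly half a dimension to a pair of users. For the dual-polarization form of the model in [9], with every pair of users coupled and in the low-noise limit, we prove the following.

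(i) Without a common polarization reference, the $K$-user pre-log region is generated by time-sharing between TIN at optimized power and the constant-amplitude strategies. The sum pre-log is that of the nonlinear Shannon limit. This holds for any number $D\ge2$ of modes.

(ii) With a common reference and $D=2$, the two-user sum capacity is $\frac{11}{2}\log(1/\sigma)+O(1)$, where $\sigma^2$ is the noise variance. Time-sharing as in (i) gives only $\frac{16}{3}\log(1/\sigma)$. The gain requires Stokes vectors near the tetrahedral angle.

The first step of our converse is the standard genie argument of [14], [15]. Our coding scheme uses two signal levels, as in deterministic models of interference [16]. The new ingredients are a count of the symbols that cause the same nonlinear distortion, and a constellation placed where that count is largest.

*Notation convention:* Logarithms are to base 2, $\jmath=\sqrt{-1}$, and $\dagger$ denotes the conjugate transpose. We write $X_k^n=(X_k[1],\dots,X_k[n])$ and $\ell=\log(1/\sigma)$. Constants $C$ and those implied by $O(\cdot)$ may depend on $K$, $D$, the memory, the coefficients and the peak powers. They do not depend on $\sigma$, $n$ or the code. We always take $\sigma$ sufficiently small.

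*Paper Organization:* Sec. II gives the model. Sec. III states the outer and inner bounds and shows where they meet. Sec. IV concludes, and the appendices contain the proofs.

## II. Preliminaries

### A. System Model

There are $K\ge2$ users on a single span, each with a field in $\mathbb C^D$. Standard single-mode fiber has $D=2$, and larger $D$ describes strongly coupled modes [17]. Propagation follows the Manakov equation, whose nonlinear term is proportional to $\|A\|^2A$. If a field $x$ overlaps with a field $z$ at another wavelength, the cross term that falls at the wavelength of $x$ is $Q(z)x$, where [1], [2]

$$Q(z)=\|z\|^2I+zz^\dagger. \tag{1}$$

As in [9], self-phase modulation is assumed to be compensated, and only two-pulse collisions are kept.

### B. Channel Model

The output of user $k$ at time $i$ is

$$Y_k[i]=S_k[i]+N_k[i],\qquad S_k[i]=(I+\jmath H_k[i])X_k[i], \tag{2}$$

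$$H_k[i]=\sum_{w\ne k}\ \sum_{m=-M}^{M}c_{k,w}^m\,Q(X_w[i-m]). \tag{3}$$

Inputs are zero outside $\{1,\dots,n\}$ and satisfy $\|X_k[i]\|^2\le P_k$, with fixed $P_k>0$. All real noise coordinates are independent Gaussians of mean zero and variance $\sigma^2$. For $D=1$ we have $Q(z)=2|z|^2$, which gives the model of [9].

Throughout, we assume

$$c_{k,w}^m\ge0,\qquad \bar c_{k,w}\triangleq\sum_m c_{k,w}^m>0\qquad\text{for all }k\ne w. \tag{4}$$

No other condition on the coefficients is needed. Let $m_{k,w}$ be the smallest $m$ with $c_{k,w}^m>0$. Since $H_k[i]$ is Hermitian,

$$\|(I+\jmath H_k[i])x\|\ge\|x\|\quad\text{for all }x. \tag{5}$$

For nonzero $x,z\in\mathbb C^D$, define

$$\chi=\frac{|x^\dagger z|^2}{\|x\|^2\|z\|^2},\qquad g(x,z)=\tfrac12\chi^{D-2}\,|3\chi-1|\in[0,1]. \tag{6}$$

Put $g=1$ if either vector is zero. For $D=2$, the angle $\psi$ between the Stokes vectors of $x$ and $z$ satisfies $\chi=(1+\cos\psi)/2$. Thus $g=0$ exactly when $\cos\psi=-1/3$. This is the angle, about $109.47^\circ$, between two vertices of a regular tetrahedron seen from its center.

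**Example 1 (The tetrahedral angle).** Let $D=2$, $x=e_1=(1,0)^T$ and $z=(a,b)^T$. Then

$$Q(z)x=\bigl(2|a|^2+|b|^2,\ \bar ab\bigr)^T.$$

The common phase of $a$ and $b$ does not appear. Now replace $(a,b)$ by $(e^\tau a,e^{-\tau}b)$, with $\tau$ real. The second entry is unchanged, and the first has derivative $2(2|a|^2-|b|^2)$ at $\tau=0$. This derivative vanishes exactly when $\chi=1/3$. At that angle, a displacement $|\tau|\le\sqrt\sigma$ is hidden in the victim's noise, although it spans about $\sigma^{-1/2}$ distinguishable values of $z$.

### C. Information-theoretic Preliminaries

Messages are independent and uniform. Neither the encoders nor the decoders cooperate. Achievable rates and the capacity region are defined as usual [18, Ch. 6].

**Definition 1 (Polarization reference).** *With a common reference*, $X_k[i]$ is the codeword symbol $\tilde X_k[i]$. *Without a common reference*, $X_k[i]=U_k\tilde X_k[i]$. Here $U=(U_1,\dots,U_K)$ consists of independent Haar-distributed unitary matrices that stay fixed during transmission. The decoders know $U$, the encoders do not, and the error probability is averaged over $U$.

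**Definition 2 (Pre-log region).** The pre-log region is the set of limits $(d_1,\dots,d_K)$ of $(R_1,\dots,R_K)/\ell$ as $\sigma\to0$, where the rate tuple lies in the capacity region for each $\sigma$.

An undisturbed user has pre-log $2D$.

**Definition 3 (Cubes and scales).** Partition $\mathbb C^D$ into real cubes of side $\sigma$, and let $\langle v\rangle$ index the cube containing $v$. The *scale* of $v$ is the least number in $\{\sigma,2\sigma,4\sigma,\dots\}$ that is at least $\|v\|$.

All input symbols have scale at most $\bar r\triangleq2\max_k\sqrt{P_k}$.

## III. Main Results

### A. Capacity Region Outer Bounds

Information that a user sends without disturbing a neighbor must be carried by symbols that distort the neighbor in nearly the same way. The following lemma counts such symbols.

**Lemma 1.** *Let $x\in\mathbb C^D$ have scale $r\le\bar r$, let $s\le\bar r$ be a scale, and let $B$ be a cube. Let $\mathcal Z$ be the set of $z$ of scale $s$ with $Q(z)x\in B$.*

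*(a) If $D\ge2$ and $0<\gamma\le1$, then $\{z\in\mathcal Z:g(x,z)\ge\gamma\}$ meets at most $C\gamma^{-2D}\sigma^{-1}r^{-(2D-1)}s^{-(2D-2)}$ cubes.*

*(b) If $D=2$, then $\mathcal Z$ meets at most $C\sigma^{-3/2}r^{-5/2}s^{-1}$ cubes.*

*Proof:* See Appendix A.

The factor $\sigma^{-1}$ in (a) counts phases. The extra factor $\sigma^{-1/2}$ in (b) is the effect seen in Example 1.

**Theorem 1.** *Assume (4). Every achievable rate tuple satisfies $R_k\le2D\ell+O(1)$. Moreover, for all $k\ne w$:*

*(a) Without a common reference and for $D\ge2$,*

$$(4D-3)R_k+2D\,R_w\le4D(2D-1)\,\ell+O(\log\ell). \tag{7}$$

*(b) With a common reference and for $D=2$,*

$$R_k+R_w\le\tfrac{11}{2}\,\ell+O(1). \tag{8}$$

*Proof:* See Appendix B.

These bounds cover all codes, including those whose power varies with time, with the message or with $\sigma$.

### B. Capacity Region Inner Bounds

We use three strategies. The first is TIN at a launch power of order $\sigma^{2/3}$, the usual optimum for cubic interference. The second is the vector form of the strategy in [9], with a better receiver for the constant-amplitude users.

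The third is the *tetrahedral scheme*, for $D=2$. Put $\eta=\sqrt\sigma$.

- User 1 sends $(\alpha,\beta)^T$. Here $\alpha$ is uniform on the annulus $P_1/4\le|\alpha|^2\le P_1/2$, and $\beta$ is independent and uniform on the disc $|\beta|\le\eta$.
- User 2 draws $q$ uniformly from the points of $\eta(\mathbb Z+\jmath\mathbb Z)$ with $P_2/8\le|q|\le P_2/4$. It then draws $a$ uniformly from the annulus $|q|\le|a|^2\le|q|+\eta$, and sends $(a,b)^T$ with $b=\sqrt2\,q/\bar a$.
- Any other user $w$ sends $\sqrt{P_w}\,e^{\jmath\Phi}e_1$, with $\Phi$ uniform.

The peak constraints hold for small $\sigma$. On the Poincaré sphere, user 1 occupies a small cap. User 2 occupies a thin band at the tetrahedral angle from that cap.

**Theorem 2.** *Assume (4). For each vector $\mathbf d$ below, the rates $R_k=d_k\ell-O(1)$ are achievable:*

*(a) $\mathbf t=(4D/3,\dots,4D/3)$, with or without a common reference;*

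*(b) $\mathbf s_k$, with $k$-th entry $2D$ and all other entries $1$, with or without a common reference;*

*(c) $(3,\,5/2,\,1,\dots,1)$ and its permutations, for $D=2$ with a common reference.*

*Proof:* See Appendix C.

### C. Comparison of the Bounds

**Theorem 3.** *Assume (4).*

*(a) Without a common reference and for $D\ge2$, the pre-log region is*

$$\bigl\{\mathbf d\ge0:\ d_k\le2D,\ \ (4D-3)d_k+2D\,d_w\le4D(2D-1)\ \text{ for all }k\ne w\bigr\}. \tag{9}$$

*The sum capacity is $\frac{4DK}{3}\ell+O(\log\ell)$.*

*(b) With a common reference and for $D=2$, the largest achievable value of $R_k+R_w$ is $\frac{11}{2}\ell+O(1)$ for every $k\neq w$. In particular, this is the sum capacity when $K=2$.*

*Proof:* Part (b) follows from (8) and Theorem 2(c).

For (a), Theorem 1 shows that the pre-log region lies in (9). Conversely, take $\mathbf d$ in (9) and let $d_k$ be its largest entry. If $d_k\le4D/3$, then $\mathbf d\le\mathbf t$. Otherwise, choose the point on the segment from $\mathbf t$ to $\mathbf s_k$ whose $k$-th entry is $d_k$. Both endpoints satisfy the $(k,w)$ constraint with equality for every $w\ne k$. The chosen point therefore dominates $\mathbf d$, and time-sharing achieves it.

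Finally, adding (7) for $(k,w)$ and $(w,k)$ gives $R_k+R_w\le\frac{8D}{3}\ell+O(\log\ell)$. Averaging over pairs gives the sum capacity bound, which $\mathbf t$ meets. ∎

The next result shows that the tetrahedral angle is necessary for any gain over TIN.

**Theorem 4.** *Assume (4), $D=2$ and a common reference. Fix $\delta>0$ and let $\sigma$ be small enough, depending on $\delta$. Consider a sequence of codes with vanishing error probability and $R_k+R_w\ge(\frac{16}{3}+\delta)\ell$, where $k\ne w$. For every large $n$, after interchanging $k$ and $w$ if necessary,*

$$\frac1n\sum_{t=1}^n\Pr\Bigl\{g\bigl(X_k[t+m_{k,w}],X_w[t]\bigr)\le\sigma^{\delta/10}\Bigr\}\ge\frac{\delta}{10}.$$

*Proof:* See Appendix D.

Table I compares the bounds.

**Table I. Sum pre-logs for $D=2$**

| | $K=2$ | $K=3$ | General $K$ |
|---|---|---|---|
| Time-sharing between the $\mathbf s_k$ | $5$ | $6$ | $K+3$ |
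| TIN at optimized power (optimal without a reference) | $16/3$ | $8$ | $8K/3$ |
| Tetrahedral scheme | $11/2$ | $13/2$ | $K+7/2$ |
| Outer bound with a reference | $11/2$ | $33/4$ | $11K/4$ |
| Cuboid outer bound | $8$ | $12$ | $4K$ |

**Remark 1.** One polarization is exceptional. For $D=1$ and $K=2$, the strategy $\mathbf s_1$ has sum pre-log $3$, against $8/3$ for TIN. For every $D\ge2$ and $K\ge2$, we have $2D+K-1<4DK/3$. The advantage of constant-amplitude time-sharing thus disappears once a second polarization is present and the TIN power is optimized.

**Remark 2.** As noted in [9], the first-order model does not preserve energy. In Theorem 2(b) and (c), some receivers infer the interference from the output modulus, which relies on this feature. We do not claim those rates for the Manakov equation itself. In contrast, the scheme that attains the sum pre-log in Theorem 3(a) operates where the nonlinear term tends to zero. All statements are asymptotic, and we have not optimized the constants.

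## IV. Conclusions

For the dual-polarization perturbative WDM channel without a common polarization reference, we determined the low-noise pre-log region for every number of users. The nonlinear Shannon limit gives the exact sum pre-log. With a common reference, two users exceed that limit by signaling at the tetrahedral angle, and their sum pre-log is exactly $11/2$.

Two questions with a common reference remain open. For $K\ge3$, we know only that the sum pre-log lies between $8K/3$ and $11K/4$. For $K=2$, we have not determined the boundary between the points $(4,1)$ and $(3,5/2)$.

## Appendix A: Proof of Lemma 1

The vectors of scale $s$ meet at most $C(s/\sigma)^{2D}$ cubes. Since $\sigma,r,s\le\bar r$, this count proves both claims when $r=\sigma$. For any fixed constant $\kappa$, it also proves (a) when $s\le\kappa\sigma/\gamma$ and (b) when $s\le\kappa\sigma$. We exclude these cases, with $\kappa$ large. In particular, $\|x\|>r/2$.

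Let $\mathcal Z'$ be the union of the cubes to be counted. Their number is $\sigma^{-2D}\operatorname{vol}(\mathcal Z')$. Since $Q(Vz)=VQ(z)V^\dagger$ for unitary $V$, we may compute this volume in an orthonormal basis with $x=\|x\|e_1$. Every $z\in\mathcal Z'$ is within $\sqrt{2D}\,\sigma$ of the original set, and $Q$ is Lipschitz on bounded sets. Hence, for some fixed $y$,

$$s/4\le\|z\|\le2s,\qquad\|Q(z)e_1-y\|\le\Delta\triangleq C\sigma/r. \tag{10}$$

In case (a) we also have $g(x,z)\ge\gamma/2$ on $\mathcal Z'$. This is because the gradient of $g(x,\cdot)$ is $O(1/s)$ on the shell in (10), and $s>\kappa\sigma/\gamma$.

Write $z=(z_1,z')$, $A=|z_1|^2$ and $p=\bar z_1z'\in\mathbb C^{D-1}$. Outside the null set $z_1=0$,

$$Q(z)e_1=(f_p(A),\,p),\qquad f_p(A)=2A+\|p\|^2/A.$$

After integration over the phase of $z_1$, the volume element is $\pi A^{-(D-1)}\,dA\,dp$. By (10), $p$ lies in a set of volume at most $C\Delta^{2D-2}$, and $f_p(A)$ lies in an interval of length $2\Delta$.

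*Part (a).* We have $f_p'(A)=2-\|z'\|^2/A=3-1/\chi$. Therefore

$$A^{D-1}|f_p'(A)|=2\|z\|^{2D-2}g(x,z)\ge\gamma\,(s/4)^{2D-2}.$$

The function $f_p$ is at most two-to-one. Changing variables from $A$ to $f_p(A)$ gives

$$\operatorname{vol}(\mathcal Z')\le C\gamma^{-1}\Delta^{2D-1}s^{-(2D-2)}.$$

Dividing by $\sigma^{2D}$ and using $\gamma^{-1}\le\gamma^{-2D}$ proves (a).

*Part (b).* Put $\tau=\ln A$, so that the volume element is $\pi\,d\tau\,dp$. The function $F(\tau)=f_p(e^\tau)$ satisfies $F''=F$. On $\mathcal Z'$ we have $F\ge\|z\|^2\ge s^2/16$. The relevant values of $\tau$ therefore lie in at most two intervals, on each of which $F$ is monotone, varies by at most $2\Delta$, and satisfies $F''\ge s^2/16$.

On such an interval of length $L$, the variation of $F$ is at least $s^2L^2/32$. Hence $L\le8\sqrt\Delta/s$ and $\operatorname{vol}(\mathcal Z')\le C\Delta^{5/2}/s$. Dividing by $\sigma^4$ proves (b). ∎

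## Appendix B: Proof of Theorem 1

We use two elementary maximum-entropy facts.

- **(F1)** If $\mathbb E\|V-f(T)\|^2=O(\sigma^2)$ for some function $f$, then $H(\langle V\rangle\,|\,T)=O(1)$. Indeed, $\langle V\rangle-\langle f(T)\rangle$ is an integer vector with bounded second moment.
- **(F2)** A nonnegative integer variable $T$ has $H(T)\le\log(e(1+\mathbb ET))$.

Fix a code of length $n\ge\ell$. In the setting without a reference, also fix $U$. The codewords are then independent. Put $J_k=\frac1nI(X_k^n;Y_k^n)$. Fano's inequality gives

$$(1-P_e)R_k\le J_k+1/n, \tag{11}$$

where $P_e$ is the error probability. Without a reference, (11) holds with both $P_e$ and $J_k$ averaged over $U$.

Let $r_k[i]$ be the scale of $X_k[i]$, and define

$$\lambda_k=\frac1n\sum_{i=1}^n\mathbb E\log\frac{\bar r}{r_k[i]},\qquad\varepsilon_k=\log(1+\lambda_k).$$

Then $0\le\lambda_k\le\ell+O(1)$, and $\lambda_k$ does not depend on $U$. By (F2) and Jensen's inequality,

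$$\frac1n\sum_iH(r_k[i])\le\varepsilon_k+O(1). \tag{12}$$

*Step 1: Output entropy.* We have $\|S_k[i]\|\le Cr_k[i]$ and $r_k[i]\ge\sigma$. Condition each output on $r_k[i]$, apply the Gaussian entropy bound, and use (12). This gives

$$J_k\le\tfrac1n\bigl(h(Y_k^n)-h(N_k^n)\bigr)\le2D(\ell-\lambda_k)+\varepsilon_k+O(1). \tag{13}$$

Since $\varepsilon_k-2D\lambda_k$ is bounded above, the single-user bound follows.

*Step 2: A bound for a pair.* Relabel the two users as 1 and 2, and let $W$ collect the other codewords. Let $\hat X_2^n$ be the sequence of indices $\langle X_2[t]\rangle$. Then

$$\begin{aligned}
n(J_1+J_2)&\overset{(a)}{\le}I(X_1^n;Y_1^n|W)+I(X_2^n;Y_2^n|X_1^n,W)\\
&\overset{(b)}{\le}I(X_1^n;Y_1^n|W)+H(\hat X_2^n)+O(n)\\
&\overset{(c)}{\le}I(X_1^n,X_2^n;Y_1^n|W)-I(\hat X_2^n;Y_1^n|X_1^n,W)+H(\hat X_2^n)+O(n)\\
&\overset{(d)}{\le}h(Y_1^n)-h(N_1^n)+H(\hat X_2^n|Y_1^n,X_1^n,W)+O(n).
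\end{aligned} \tag{14}$$

Steps (a) and (d) use the independence of the codewords. Step (b) holds because $(\hat X_2^n,X_1^n,W)$ determines each $S_2[i]$ to within $O(\sigma)$, so the remaining mutual information is $O(n)$. Step (c) uses the chain rule and data processing.

*Step 3: Removing the memory.* By the chain rule, the conditional entropy in (14) equals $\sum_tE_t$, where

$$E_t=H\bigl(\hat X_2[t]\,\big|\,\hat X_2^{t-1},Y_1^n,X_1^n,W\bigr).$$

Put $i=t+m_{1,2}$. At most $M$ values of $t$ have $i\notin\{1,\dots,n\}$. Together they contribute $O(\ell)=O(n)$.

For every other $t$, consider $V_t=Q(X_2[t])X_1[i]$. By the choice of $m_{1,2}$, the output $Y_1[i]$ is the sum of

- $\jmath c_{1,2}^{m_{1,2}}V_t$,
- the noise, and
- terms that involve only $X_1[i]$, $W$ and symbols $X_2[t']$ with $t'<t$.

Replace each such $X_2[t']$ by the center of its cube, and solve for $V_t$. The resulting estimate uses only the conditioning variables in $E_t$, and its mean square error is $O(\sigma^2)$. By (F1),

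$$E_t\le H(r_2[t])+H\bigl(\hat X_2[t]\,\big|\,\langle V_t\rangle,X_1[i],r_2[t]\bigr)+O(1). \tag{15}$$

*Step 4: Proof of (8).* Let $D=2$. By Lemma 1(b), the last entropy in (15) is at most

$$\tfrac32\ell+\tfrac52\,\mathbb E\log\frac{\bar r}{r_1[i]}+\mathbb E\log\frac{\bar r}{r_2[t]}+O(1).$$

Sum over $t$, and insert the result and (12), (13) into (14):

$$J_1+J_2\le\tfrac{11}{2}\ell-\tfrac32\lambda_1+\lambda_2+\varepsilon_1+\varepsilon_2+O(1).$$

Averaging with the same bound for the users interchanged yields

$$J_1+J_2\le\tfrac{11}{2}\ell+\sum_{k=1}^2\bigl(\varepsilon_k-\tfrac14\lambda_k\bigr)+O(1)\le\tfrac{11}{2}\ell+O(1).$$

Letting $n\to\infty$ in (11) proves (8).

*Step 5: Proof of (7).* Let $D\ge2$, and define

$$g_t=g(X_1[t+m_{1,2}],X_2[t]),\qquad\Gamma_{1,2}=\frac1n\sum_{t=1}^n\mathbb E\log\frac1{\max\{g_t,\sigma\}}.$$

Define $\Gamma_{2,1}$ symmetrically. In (15), condition additionally on the integer $G_t=\lceil-\log\max\{g_t,\sigma\}\rceil$. By (F2), this costs at most $\mathbb EG_t+O(1)$.

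If $G_t<\lceil\ell\rceil$, then $g_t\ge2^{-G_t}$, and Lemma 1(a) applies with $\gamma=2^{-G_t}$. If $G_t=\lceil\ell\rceil$, the same bound follows from the trivial count $C\sigma^{-2D}$. The last entropy in (15) is therefore at most

$$\ell+(2D-1)\,\mathbb E\log\frac{\bar r}{r_1[i]}+(2D-2)\,\mathbb E\log\frac{\bar r}{r_2[t]}+(2D+1)\,\mathbb EG_t+O(1).$$

Since $\varepsilon_k=O(\log\ell)$, (12)–(14) give

$$J_1+J_2\le(2D+1)\ell-\lambda_1+(2D-2)\lambda_2+(2D+1)\Gamma_{1,2}+O(\log\ell). \tag{16}$$

Now average over $U$. For any fixed pair of nonzero codeword symbols, $\chi$ has density $(D-1)(1-\chi)^{D-2}$ on $[0,1]$. This density is bounded, and $\log(1/g)$ is an integrable function of $\chi$. Hence $\Gamma_{1,2}$ and $\Gamma_{2,1}$ have averages $O(1)$.

From here on, $J_k$ denotes the average over $U$. Add (16) to $2D-2$ times its interchanged version, and divide by $2D-1$. The term $\lambda_2$ cancels, leaving

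$$J_1+J_2\le(2D+1)\ell+(2D-3)\lambda_1+O(\log\ell). \tag{17}$$

Since $2D-3>0$, we may add $2D$ times (17) to $2D-3$ times (13) for $k=1$. The term $\lambda_1$ cancels, and

$$(4D-3)J_1+2D\,J_2\le4D(2D-1)\ell+O(\log\ell).$$

Together with (11), this proves (7). ∎

## Appendix C: Proof of Theorem 2

Each user sends blocks of $n$ i.i.d. symbols, separated by $M$ zeros. The channel is then memoryless from block to block. Random coding with single-user decoding achieves the rates $I(X_k^n;Y_k^n)/(n+M)$ simultaneously [18, Ch. 6].

Without a reference, the bounds below are uniform in $U$, and the code ensemble does not depend on $U$. The ensemble error probability tends to zero for each $U$. By dominated convergence, so does its average.

Let $T_k[i]$ be a discrete function of $X_k[i]$, and let $\hat S_k^n$ be the sequence of indices $\langle S_k[i]\rangle$. By (F1), $H(\hat S_k^n|Y_k^n)=O(n)$. Thus

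$$I(X_k^n;Y_k^n)\ge nH(T_k[1])-H(T_k^n|\hat S_k^n)-O(n). \tag{18}$$

We take $T_k[i]=\langle X_k[i]\rangle$ unless stated otherwise. In each case we show that $H(T_k^n|\hat S_k^n)=O(n)$ for $n\ge\ell$, and then let $n\to\infty$. A bounded number of symbols at the ends of the block may be ignored, since each costs $O(\ell)$ bits. Call a time $i$ *interior* if $M<i\le n-M$.

We say that some data *determine a quantity to within $\rho$* if any two input configurations consistent with the data give values that differ by $O(\rho)$. A vector determined to within $\sigma$ lies in one of $O(1)$ cubes.

### Part (a)

Let every symbol be uniform on the ball of radius $\sigma^{1/3}$. Then $S_k[i]=X_k[i]+O(\sigma)$, so $\hat S_k[i]$ determines $X_k[i]$ to within $\sigma$. Also $H(T_k[1])\ge\frac{4D}{3}\ell-O(1)$. Apply (18).

### Part (b)

Take $k=1$. Let $X_1[i]$ be uniform on the shell $P_1/2\le\|x\|^2\le P_1$. For $w\ne1$, let $X_w[i]=\sqrt{P_w}\,e^{\jmath\Phi_w[i]}v_w$, with uniform phases. The unit vector $v_w$ is $e_1$ or $U_we_1$, according to the setting, and is known to the receivers.

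The matrix $H_1[i]$ does not depend on the data. By (5), $\hat S_1[i]$ determines $X_1[i]$ to within $\sigma$. Moreover, $H(T_1[1])\ge2D\ell-O(1)$.

For $w\ne1$,

$$v_w^\dagger S_w[i]=\sqrt{P_w}\,e^{\jmath\Phi_w[i]}(1+\jmath\theta),\qquad\theta=v_w^\dagger H_w[i]v_w. \tag{19}$$

At interior times, $\bar c_{w,1}P_1/2\le\theta\le C$. On this interval, $\sqrt{1+\theta^2}$ has derivative bounded away from zero. The modulus of (19) therefore determines $\theta$ to within $\sigma$. Its argument then determines $\Phi_w[i]$, modulo $2\pi$, to within $\sigma$. Since $H(T_w[1])\ge\ell-O(1)$, part (b) follows.

### Part (c)

Use the tetrahedral scheme of Sec. III-B, and recall that $\eta^2=\sigma$. Users $w\ge3$ are handled by (19), now with $\theta\ge\bar c_{w,1}P_1/4$. Their contribution to $H_k[i]$, for $k=1,2$, is a known matrix $\operatorname{diag}(2h_k,h_k)$ with $0\le h_k\le C$.

A cube has probability $O(\sigma^4/\eta^2)$ under the input of user 1. Hence

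$$H(T_1[1])\ge3\ell-O(1). \tag{20}$$

For user 2, take $T_2=(q,\langle X_2\rangle)$. This is a function of $X_2$, because $q=\bar ab/\sqrt2$. We have $H(q)=\ell+O(1)$. Given $q$, the annulus for $a$ has area $\pi\eta$, so each cube has probability $O(\sigma^2/\eta)$. Hence

$$H(T_2[1])\ge\tfrac52\ell-O(1). \tag{21}$$

*Receiver 1.* The upper left entry of $Q(X_2)$ is

$$2|a|^2+|b|^2=4|q|+\frac{2(|a|^2-|q|)^2}{|a|^2}=4|q|+O(\sigma).$$

This is where the tetrahedral angle is used. The off-diagonal entries are $\sqrt2\,q$ and $\sqrt2\,\bar q$. The lower right entry is $5|q|+O(\eta)$, and it multiplies $\beta=O(\eta)$. Consequently,

$$S_1[i]=\left(I+\jmath\begin{pmatrix}4\theta+2h_1&\sqrt2\,\bar\xi\\ \sqrt2\,\xi&5\theta+h_1\end{pmatrix}\right)X_1[i]+O(\sigma), \tag{22}$$

where

$$\theta=\sum_mc_{1,2}^m|q[i-m]|,\qquad\xi=\sum_mc_{1,2}^m\,q[i-m],$$

and $q=0$ outside the block. The displayed matrix is Hermitian and depends only on $q^n$. As in (5), $q^n$ and $\hat S_1[i]$ therefore determine $X_1[i]$ to within $\sigma$. It remains to show that $H(q^n|\hat S_1^n)=O(n)$.

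Since $|\alpha|$ is bounded below, the ratio of the second entry of (22) to the first is $\jmath\sqrt2\,\rho+O(\eta)$, where

$$\rho=\frac{\xi}{1+\jmath(4\theta+2h_1)}.$$

So $\hat S_1[i]$ determines $\rho$ to within $\eta$. Also, $|\xi|\le\theta\le C$ implies

$$4|\rho|\le\frac{4\theta}{\sqrt{1+16\theta^2}}\le\kappa_0<1$$

for a constant $\kappa_0$.

Take $i=t+m_{1,2}$ inside the block, and suppose that $q^{t-1}$ is known. Consider two consistent configurations, with values $q$ and $q'$ at time $t$. With $c=c_{1,2}^{m_{1,2}}$, they satisfy

$$\xi-\xi'=c(q-q'),\qquad\theta-\theta'=c(|q|-|q'|).$$

Subtracting the two identities $\xi=\rho\,(1+\jmath(4\theta+2h_1))$ and dividing by $c$ gives

$$q-q'=4\jmath\rho\,(|q|-|q'|)+O(\eta).$$

Thus $(1-\kappa_0)|q-q'|=O(\eta)$, and only $O(1)$ lattice points are possible for $q[t]$. The chain rule gives $H(q^n|\hat S_1^n)=O(n)$. By (18) and (20), $R_1=3\ell-O(1)$ is achievable.

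*Receiver 2.* Fix an interior time $i$. Since $|\beta|^2\le\sigma$,

$$H_2[i]=\begin{pmatrix}2\vartheta&\bar\omega\\ \omega&\vartheta\end{pmatrix}+O(\sigma),$$

where

$$\vartheta=h_2+\sum_mc_{2,1}^m|\alpha[i-m]|^2,\qquad\omega=\sum_mc_{2,1}^m\,\bar\alpha[i-m]\beta[i-m]=O(\eta).$$

The number $\vartheta$ lies in a fixed compact subinterval of $(0,\infty)$. The two entries of $S_2[i]$ are

$$\begin{aligned}y_1&=(1+2\jmath\vartheta)a+\jmath\bar\omega b+O(\sigma),\\ y_2&=(1+\jmath\vartheta)b+\jmath\omega a+O(\sigma).\end{aligned} \tag{23}$$

Both $|a|$ and $|b|$ are bounded away from zero, and

$$|b|^2=2|a|^2+O(\eta). \tag{24}$$

We decode in two stages. First, (23) and (24) give

$$2\left|\frac{y_1}{y_2}\right|^2=\frac{1+4\vartheta^2}{1+\vartheta^2}+O(\eta).$$

The function on the right has derivative $6\vartheta/(1+\vartheta^2)^2$, which is bounded away from zero on the range of $\vartheta$. So $\hat S_2[i]$ determines $\vartheta$ to within $\eta$. By (23), it then determines $a$, $b$ and $q$ to within $\eta$. This leaves $O(1)$ candidates for $q$.

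Second, take two consistent configurations with the same $q$, and mark one of them with primes. Write

$$a'=a(1+\zeta),\qquad\mu=\vartheta'-\vartheta\in\mathbb R,\qquad\nu=\omega'-\omega.$$

All of $\zeta,\mu,\nu$ are $O(\eta)$. Since $\bar a'b'=\bar ab$, we have $b'=b(1-\bar\zeta)+O(\sigma)$. Subtracting the two versions of (23) gives

$$\begin{aligned}(1+2\jmath\vartheta)a\zeta+2\jmath\mu a+\jmath\bar\nu b&=O(\sigma),\\ -(1+\jmath\vartheta)b\bar\zeta+\jmath\mu b+\jmath\nu a&=O(\sigma).\end{aligned}$$

Multiply the first line by $\bar a$ and the conjugate of the second by $b$, and add. The terms in $\nu$ cancel:

$$\bigl[(1+2\jmath\vartheta)|a|^2-(1-\jmath\vartheta)|b|^2\bigr]\zeta+\jmath\mu\,(2|a|^2-|b|^2)=O(\sigma).$$

By (24), the term in $\mu$ is $O(\sigma)$. This is the second use of the tetrahedral angle. What remains is

$$|a|^2(-1+4\jmath\vartheta)\,\zeta=O(\sigma),$$

so $\zeta=O(\sigma)$. Hence $q$ and $\hat S_2[i]$ determine $X_2[i]$ to within $\sigma$, and $H(T_2[i]\,|\,\hat S_2[i])=O(1)$. By (18) and (21), $R_2=\frac52\ell-O(1)$ is achievable. Relabeling the users gives the permutations. ∎

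## Appendix D: Proof of Theorem 4

Relabel the users as 1 and 2, and put $\lambda=(\lambda_1+\lambda_2)/2$. Inequality (16) was derived before averaging over $U$, so it holds with a common reference. For $D=2$, averaging it with its interchanged version gives

$$J_1+J_2\le5\ell+\lambda+\tfrac52(\Gamma_{1,2}+\Gamma_{2,1})+O(\log\ell).$$

From (13), $J_1+J_2\le8\ell-8\lambda+O(\log\ell)$. Combining these two bounds with weights $8/9$ and $1/9$ yields

$$J_1+J_2\le\tfrac{16}{3}\ell+\tfrac{20}{9}(\Gamma_{1,2}+\Gamma_{2,1})+O(\log\ell).$$

By (11) and the assumption on the rates, $\Gamma_{1,2}+\Gamma_{2,1}\ge\frac25\delta\ell$ for small $\sigma$ and large $n$. After interchanging the users if necessary, $\Gamma_{1,2}\ge\delta\ell/5$.

Let $F$ be the average probability in the statement of the theorem. The logarithm in the definition of $\Gamma_{1,2}$ is always at most $\ell$. It is at most $\delta\ell/10$ when $g_t>\sigma^{\delta/10}$. Hence $\Gamma_{1,2}\le F\ell+\delta\ell/10$, and $F\ge\delta/10$. ∎
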